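# AN ASYMPTOTICALLY OPTIMAL APPROXIMATION CURVE FOR MAX-k-SECTION UNDER THE UNIQUE GAMES CONJECTURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Max-$k$-Section problem asks for a partition of a weighted graph into $k$ blocks of equal cardinality with the largest crossing weight. Suppose that some such partition cuts a fraction $\alpha=1-1/k+\varepsilon$ of the weight. We give a randomized algorithm, polynomial for each fixed $k$, that cuts an expected fraction at least $1-1/k+(1-o(1))\Delta_k(\alpha)$, where $\Delta_k$ is an explicit function. The $o(1)$ tends to zero with $\varepsilon$, uniformly in $k\ge2$, so every value of $\alpha$ is covered when $k$ is large. Under the Unique Games Conjecture, $\Delta_k$ is asymptotically best possible even if the blocks may have arbitrary sizes. When $1-\alpha\ge k^{-3/2}$, the basic semidefinite relaxation suffices and the running time is polynomial in both the graph size and $k$.

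*Key words:* Approximation curve, Max-$k$-Section problem, Max-Bisection problem, Semidefinite programming, Outward rotation.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices with nonnegative weights $w_{ij}=w_{ji}$, not all zero, and let $k\ge2$ divide $n$. The *value* of a partition of $V$ is the fraction of the total weight carried by edges between different blocks. Max-$k$-Cut maximizes the value over partitions into at most $k$ blocks. Max-$k$-Section (MS) maximizes it over *$k$-sections*, whose blocks all have $n/k$ vertices. The case $k=2$ is Max-Bisection.

Both problems are NP-hard. A random solution has expected value at least $1-1/k$, and we call the excess over $1-1/k$ the *advantage*. The *approximation curve* records how much advantage can be found in polynomial time, as a function of the optimum.

For Max-Cut, Zwick [21] used outward rotations to improve the guarantee on light instances, those whose optimum is near $1/2$. After work of Feige and Langberg [7], Charikar and Wirth [6], and Khot and O'Donnell [14], the curve was determined by O'Donnell and Wu [15] under Khot's Unique Games Conjecture (UGC) [12]. A proof of the UGC has recently been announced [16]; we keep it as an explicit hypothesis. For Max-$k$-Cut, Frieze and Jerrum [8] obtained the ratio $1-1/k+(2+o(1))\ln k/k^2$, which is asymptotically optimal under the UGC [13].

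For Max-Bisection, Xu and Han [19] tuned the algorithms of Ye [20] and of Halperin and Zwick [9] to the value of the relaxation, and obtained a guarantee depending on that value. Raghavendra and Tan [18] and Austrin, Benabbas and Georgiou [3] later reached the ratios $0.85$ and $0.8776$ with the Lasserre hierarchy. Brakensiek, Huang, Potechin and Zwick [5] give evidence that the balance constraint has a real cost. The ratio $0.795$ is known for $k=3$ [11]. For general $k$, the best published ratio that we know is Andersson's $1-1/k+\Theta(k^{-3})$ [2].

We ask for the best possible guarantee of the kind introduced by Xu and Han. Let $g$ be a standard normal variable, and put $\bar\Phi(t)=\Pr[g>t]$ and $\mu(t)=E(g-t)_+$. For $\lambda>0$ define
$$\psi(\lambda)=\lambda\,\frac{\mu(-t)}{\mu(t)},\qquad\text{where }\ \bar\Phi(t)=\frac{\lambda}{1+\lambda}.\tag{1.1}$$
For $\alpha=1-1/k+\varepsilon$ with $0<\varepsilon\le1/k$, define
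$$\Delta_k(\alpha)=\frac{\varepsilon}{k-1}\,\psi\Big(\frac{1-\alpha}{\varepsilon}+\frac1{k-1}\Big).\tag{1.2}$$
We show that, under the UGC, the best advantage obtainable at optimum $\alpha$ is $(1+o(1))\Delta_k(\alpha)$ for both MS and Max-$k$-Cut (Theorems 3.8, 4.11 and 5.14). The $o(1)$ refers to $\varepsilon\to0$ and is uniform in $k$. The result therefore covers light instances for every $k$, and all instances for large $k$. It does not improve the worst-case ratio for small $k$.

The difficulty is that the advantage is tiny, so the usual estimates for the cost of rebalancing would erase it. We use a convex rounding function, which helps in two ways. First, every vertex is nonnegatively correlated with the imbalance. The imbalance can then be charged to the vertices that cause it, at almost no cost to any edge. Second, the correlation produced by the rounding is convex in the inner product. This lets us round the global part of a Lasserre solution linearly, which preserves balance and replaces the correlation by a tangent line below it.

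## 2. SDP Relaxation of MS

Put $\delta=1/(k-1)$. Representing the blocks by the vertices of a regular simplex leads to the standard relaxation (see [2], [8], [10])
$$\begin{aligned}w^{\rm SDP}:=\ \text{Max}\quad&\frac{k-1}{k}\sum_{i<j}w_{ij}(1-v_i\cdot v_j)\\ \text{s.t.}\quad&\sum_{i=1}^n v_i=0,\\ &v_i\cdot v_j\ge-\delta,\quad |v_i|=1,\quad 1\le i,j\le n.\end{aligned}\tag{2.1}$$
As is customary, we treat semidefinite programming and real arithmetic as exact. We use the following notation, the first three items being those of [19].

$W=\sum_{i<j}w_{ij}$: the total weight.

$A=w^{\rm SDP}/W$: the value of the relaxation.

$B$: the largest value of a $k$-section, so that $1-1/k<B\le A\le1$.

$\langle z_{ij}\rangle=W^{-1}\sum_{i<j}w_{ij}z_{ij}$: an average over the edges.

$\|X\|_s=(E|X|^s)^{1/s}$, where $|\cdot|$ is the Euclidean norm.

The algorithm is given a level $\alpha=1-1/k+\varepsilon\le A$ with $\varepsilon>0$. Throughout the paper,
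$$\kappa=k\varepsilon\in(0,1],\qquad \lambda=\frac1\kappa-1+\delta,\qquad \Delta=\Delta_k(\alpha)=\delta\varepsilon\psi(\lambda).$$
For an optimal solution of (2.1), the inner products $\rho_{ij}=v_i\cdot v_j$ satisfy
$$\langle\rho_{ij}\rangle\le-\delta\kappa.\tag{2.2}$$

**SDP-Algorithm**

Step 1. **SDP Solving:** Compute an optimal solution of (2.1).

Step 2. **Randomized Rounding:** Generate random vectors $y_1,\dots,y_n\in R^k$, each with coordinate sum zero, as specified in Section 3.

Step 3. **Repairing:** Set $x_{ic}=1/k+y_{ic}$. Replace every row having a negative entry by $(1/k,\dots,1/k)$. Scale each column whose sum exceeds $n/k$ down to sum $n/k$. In each row, distribute the removed mass among the deficient columns in proportion to their deficits.

Step 4. **Vertex Swapping:** While $x$ is not integral, find a simple cycle in the bipartite graph of its fractional entries. Alternately add and subtract the same amount along the cycle until some entry becomes integral. Of the two directions, take the one with smaller $\langle x_i\cdot x_j\rangle$. Output the $k$-section described by the final matrix.

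Step 4 is the pipage rounding of Ageev and Sviridenko [1].

**Lemma 2.1.** *Let $s>2$, $M\ge1$ and $\nu\le1$. Suppose that $\|y_i\|_s\le M$ and $\Pr[\min_c y_{ic}<-1/k]\le\nu$ for every $i$. Put $\bar y=\frac1n\sum_i y_i$. Then the output is a $k$-section with expected advantage at least*
$$-\langle E\,y_i\cdot y_j\rangle-2kE|\bar y|-3kM^2\nu^{1-2/s}.$$

*Proof.* Let $\tilde y_i$ be $y_i$ if row $i$ is kept and $0$ otherwise, and put $e=\frac1n\sum_i\tilde y_i$. After the replacement, rows $i$ and $j$ have inner product $1/k+\tilde y_i\cdot\tilde y_j$. By Hölder's inequality,
$$E|\tilde y_i\cdot\tilde y_j-y_i\cdot y_j|\le2M^2\nu^{1-2/s},\qquad E|e|\le E|\bar y|+M\nu^{1-1/s}.$$
The scaling removes at most a fraction $k|e|$ of any entry. Each row therefore redistributes mass at most $k|e|$, and each inner product grows by at most $2k|e|$. Now $x\ge0$, its row sums are $1$, and its column sums are $n/k$.

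Since these sums are integers, a nonintegral $x$ has a cycle of fractional entries. Each column on a simple cycle has exactly two entries changed, in opposite directions. Hence $\langle x_i\cdot x_j\rangle$ is concave along the move, and Step 4 never increases it. After at most $nk$ moves it equals the uncut fraction of the output. Adding the errors proves the lemma. $\square$

## 3. Analysis of the SDP-Algorithm

Call a function $f$ *admissible* if $f\ge0$, $Ef(g)=1$ and $Ef(g)^2<\infty$. Its linear and nonlinear weights are
$$L(f)=(E\,gf(g))^2,\qquad N(f)=\operatorname{Var}f(g)-L(f)\ge0.$$
The functions $f_t(x)=(x-t)_+/\mu(t)$ are admissible.

**Lemma 3.2.** *For every $\lambda>0$, the maximum of $L(f)-\lambda N(f)$ over admissible $f$ is $\psi(\lambda)$. It is attained by $f_t$ with $t$ as in (1.1). The function $\psi$ is positive, continuous and nonincreasing, and*
$$\psi(\lambda)\sim2\ln(1/\lambda)\quad(\lambda\to0),\qquad \psi(\lambda)\sim\frac1{2\ln\lambda}\quad(\lambda\to\infty).\tag{3.1}$$

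*Proof.* The objective is $J(f)=(1+\lambda)(Egf)^2-\lambda Ef^2+\lambda$. We have
$$E\,g(g-t)_+=\bar\Phi(t),\qquad E(g-t)_+^2=\bar\Phi(t)-t\mu(t).$$
As $t\to\infty$, $\mu(t)\sim\bar\Phi(t)/t$ and $E(g-t)_+^2\sim2\bar\Phi(t)/t^2$, so $N(f_t)/L(f_t)\to\infty$. As $t\to-\infty$, both $L(f_t)$ and $N(f_t)/L(f_t)$ tend to $0$. Thus $J(f_t)$ attains a positive maximum over $t$.

Let $f$ be admissible with $J(f)>0$. After a reflection, $b=Egf>0$. Every admissible $\tilde f$ satisfies
$$J(\tilde f)\ge(1+\lambda)(2bEg\tilde f-b^2)-\lambda E\tilde f^2+\lambda,$$
with equality at $\tilde f=f$. The right side is a constant minus $\lambda E(\tilde f-ag)^2$, where $a=(1+\lambda)b/\lambda$. Its unique maximizer is the projection of $ag$ onto the convex set of admissible functions. This projection is $(ag-c)_+$, with $c$ fixed by the mean, and it is one of the $f_t$.

Consequently the best $f_t$ is a global maximizer and equals its own replacement. Comparing slopes gives $(1+\lambda)\bar\Phi(t)=\lambda$. Substitution gives $J(f_t)=\lambda(1+t/\mu(t))$, which is (1.1) because $\mu(-t)=\mu(t)+t$. Monotonicity follows from the maximum formula. As $\lambda\to0$ we get $\psi(\lambda)\sim t^2\sim2\ln(1/\lambda)$. Finally, (1.1) gives $\psi(1/\lambda)=1/\psi(\lambda)$. $\square$

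On very light instances, linear rounding as in [2] and [6] is enough.

**Lemma 3.3.** *Let $0<\eta<1$. If $\varepsilon\le k^{-36/\eta}$ and $\varepsilon$ is sufficiently small in terms of $\eta$, then Step 2 can be carried out so that the expected advantage is at least $(1-\eta)\Delta$.*

*Proof.* Take independent standard Gaussian vectors $r_1,\dots,r_k$ with average $\bar r$, and set
$$y_{ic}=\frac{\sqrt{1+\delta}}{kT}\,v_i\cdot(r_c-\bar r),\qquad T^2=2(1+\eta/3)\ln(1/\varepsilon).$$
Then $\bar y=0$, each $kTy_{ic}$ is standard normal, and $E\,y_i\cdot y_j=\rho_{ij}/(kT^2)$. Choose $s$ with $(1+\eta/3)(1-2/s)=1+\eta/6$. Lemma 2.1 applies with $M=\sqrt s$ and $\nu=k\varepsilon^{1+\eta/3}$. By (2.2) and $k^3\le\varepsilon^{-\eta/12}$, the expected advantage is at least
$$\frac{\delta\varepsilon}{T^2}-3sk^2\varepsilon^{1+\eta/6}=(1-o(1))\frac{\delta\varepsilon}{T^2}.$$
Since $\lambda\ge\varepsilon^{-(1-\eta/36)}-1$, (3.1) shows that this is at least $\big(\frac{1-\eta/36}{1+\eta/3}-o(1)\big)\Delta$. $\square$

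For the remaining lemmas of this section and the next, $k$ is sufficiently large. Put $\ell=\ln k$ and $\|X\|_*=\|X\|_{\ell^2}$. By Markov's inequality,
$$\|X\|_*=O(\ell^{-2})\quad\Longrightarrow\quad\Pr[|X|>1/(4\ell)]\le e^{-\ell^2}.\tag{3.2}$$

We now define the rounding function. Given a parameter $H$ with $k^{1/3}\le H\le k/\ell^{10}$, let
$$\lambda^+=\max\{\lambda,\ell^2/H\},\qquad \bar\Phi(t)=\frac{\lambda^+}{1+\lambda^+},\qquad F(x)=Ef_t\big(\sqrt{1-\ell^{-2}}\,x+g/\ell\big).\tag{3.3}$$
Thus $F$ is $f_t$ preceded by a small outward rotation [21]. It will be applied to random projections, as in [7]. Its coefficient $F_d$ in the orthonormal Hermite basis is $(1-\ell^{-2})^{d/2}$ times that of $f_t$. For standard normals $g,g'$ with correlation $\rho$, define
$$K(\rho)=E\,F(g)F(g')-1=\sum_{d\ge1}F_d^2\rho^d,\qquad h(\rho)=L(F)\rho+N(F)\big((1-\delta)\rho+\delta\big).$$

**Lemma 3.4.** *We have $1/\mu(t)\le H$, $\operatorname{Var}f_t(g)\le H$, $0\le F'\le H$ and $0\le F''\le H\ell$. The function $K$ is convex on $[-1,1]$, and $K\le h$ on $[-\delta,1]$. The slope of $h$ lies in $[0,H]$, and*
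$$h(0)\le H\kappa\delta,\qquad h(-\delta\kappa)\le-(1-\ell^{-2})\delta\kappa\,\psi(\lambda^+).\tag{3.4}$$

*Proof.* Since $\bar\Phi(t)\ge\ell^2/(2H)\ge1/k$, we have $t\le\sqrt{2\ell}$. Hence $\bar\Phi(t)/\mu(t)=O(1+t_+)=O(\sqrt\ell)$. This gives $L(f_t)=O(\ell)$ and $1/\mu(t)\le H$. The bounds on $F'$ and $F''$ follow by differentiating (3.3).

As $\psi(\lambda^+)>0$, we have $N(f_t)\le L(f_t)/\lambda^+=O(H/\ell)$. If $\kappa<1/2$, then $\lambda^+\ge1/(2\kappa)$, and also $N(f_t)=O(\ell\kappa)$. In all cases $\operatorname{Var}f_t(g)\le H$ and $N(F)\le H\kappa$.

Differentiating the Hermite series gives
$$K'(\rho)=E\,F'(g)F'(g'),\qquad K''(\rho)=E\,F''(g)F''(g')\ge0.\tag{3.5}$$
Next, $K(\rho)\le L(F)\rho+N(F)\rho^2\le h(\rho)$ on $[-\delta,1]$, because $(\rho-1)(\rho+\delta)\le0$ there. Finally, $h(-\delta\kappa)=-\delta\kappa(L(F)-\lambda N(F))$, and
$$L(F)-\lambda N(F)\ge(1-\ell^{-2})\big(L(f_t)-\lambda^+N(f_t)\big)=(1-\ell^{-2})\psi(\lambda^+).\qquad\square$$

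**Lemma 3.5.** *Let $u_1,\dots,u_p$ be unit vectors with $\frac1p\sum_i u_iu_i^T\preceq\delta I$, and let $r$ be a standard Gaussian vector. Then $m=\frac1p\sum_iF(u_i\cdot r)-1$ satisfies*
$$\|m\|_*=O\big(\ell^3(\|m\|_2+H\delta)\big).$$
*In particular, the average of $k$ independent copies of $F(g)-1$ has $\|\cdot\|_*$-norm $O(\ell^{-2})$.*

*Proof.* We use the Gaussian inequality $\|f-Ef\|_s\le C\sqrt s\,\|\nabla f\|_s$, valid for $s\ge2$ and Lipschitz $f$, with an absolute constant $C$ [17]. The Hessian of $m$ has operator norm at most $H\ell\delta$, so $|\nabla m|$ is Lipschitz with that constant. Applying the inequality to $m$ and then to $|\nabla m|$ gives
$$\|m\|_*=O\big(\ell\|\nabla m\|_2+\ell^3H\delta\big).$$
The degree-$d$ Hermite component $m_d$ of $m$ has $\|m_d\|_2\le|F_d|$. Therefore
$$\|\nabla m\|_2^2=\sum_d d\|m_d\|_2^2\le\ell^4\|m\|_2^2+\sum_{d>\ell^4}dF_d^2\le\ell^4\|m\|_2^2+\ell^4e^{-\ell^2}H.$$
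The last term is less than $\delta^2$, which proves the bound. For the final assertion take $k$ orthonormal vectors, for which $\|m\|_2\le\sqrt{H/k}\le\ell^{-5}$. $\square$

It suffices to construct one random column. Let $U\in R^n$ be a random vector with mean zero, and let $U^1,\dots,U^k$ be independent copies with average $\bar U$. In Step 2 set
$$y_{ic}=\frac{1-1/\ell}{k}\,(U_i^c-\bar U_i).\tag{3.6}$$

**Lemma 3.6.** *Suppose that, uniformly in $i$,*
$$\|U_i\|_4\le k^2,\qquad \Pr\Big[U_i<-1-\frac1{2\ell}\Big]+\Pr\Big[\bar U_i>\frac1{2\ell}\Big]=O(e^{-\ell^2}).\tag{3.7}$$
*Then the expected advantage obtained from (3.6) is at least*
$$-\frac{(1-1/\ell)^2(k-1)}{k^2}\langle EU_iU_j\rangle-2\sqrt k\,\Big\|\frac1n\sum_iU_i\Big\|_2-e^{-\ell^2/3}.$$

*Proof.* Independence gives $E\sum_c(U_i^c-\bar U_i)(U_j^c-\bar U_j)=(k-1)EU_iU_j$. Also $E|\bar y|\le k^{-1/2}\|\frac1n\sum_iU_i\|_2$. Outside an event of probability $O(ke^{-\ell^2})$, we have $ky_{ic}\ge-(1-1/\ell)(1+1/\ell)\ge-1$ for all $c$. Apply Lemma 2.1 with $s=4$ and $M=k^2$. $\square$

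The natural choice $U_i=F(v_i\cdot r)-1$ is unbalanced. Subtracting its average from all vertices equally could cost more than the whole advantage. We divide the correction as follows:
$$m=\frac1n\sum_iF(v_i\cdot r)-1,\qquad b_i=\frac1n\sum_jK(\rho_{ij}),\qquad \bar b=\frac1n\sum_ib_i,$$
$$\tau=\frac{\kappa\delta}{\ell^2},\qquad \gamma_i=\frac{b_i+\tau}{\bar b+\tau},\qquad U_i=F(v_i\cdot r)-1-\gamma_im.\tag{3.8}$$

**Lemma 3.7.** *Let $H=\sqrt k/\ell^6$. The vector (3.8) satisfies (3.7) and $\sum_iU_i=0$. For all $i,j$,*
$$EU_iU_j\le K(\rho_{ij})+\tau/2.$$

*Proof.* The $\gamma_i$ have average $1$, so $\sum_iU_i=0$. Since $\sum_j\rho_{ij}=0$, Jensen's inequality and Lemma 3.4 give
$$0=K(0)\le b_i\le h(0)\le H\kappa\delta.$$
The number $b_i$ is the covariance of $F(v_i\cdot r)$ with $m$, and $\bar b=Em^2$. With $S=\bar b+2\tau$,
$$\begin{aligned}EU_iU_j-K(\rho_{ij})&=-\gamma_ib_j-\gamma_jb_i+\gamma_i\gamma_j\bar b\\&=\frac{\tau^2}{S}-S\Big(\gamma_i-\frac\tau S\Big)\Big(\gamma_j-\frac\tau S\Big).\end{aligned}$$
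Both factors in parentheses are nonnegative because $b_i,b_j\ge0$. This proves the covariance bound.

The matrix $(\rho_{ij}+\delta)$ has nonnegative entries and row sums $n\delta$. Hence the Gram matrix of the $v_i$ has norm at most $n\delta$, and Lemma 3.5 applies to $m$. From $\gamma_i\le1+H\kappa\delta/(\bar b+\tau)$ we get
$$\gamma_i\big(\sqrt{\bar b}+H\delta\big)\le\sqrt{H\delta}+H\delta+\frac{H\kappa\delta}{\sqrt\tau}+\frac{H^2\kappa\delta^2}{\tau}=O(\ell^{-5}).$$
Thus $\|\gamma_im\|_*=O(\ell^{-2})$. Lemma 3.5 and the triangle inequality then give $\|\bar U_i\|_*=O(\ell^{-2})$. Since $F\ge0$, the probability bounds in (3.7) follow from (3.2). Since $F$ is $H$-Lipschitz, $\|U_i\|_4=O(H)$. $\square$

**Theorem 3.8.** *For every $\eta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Let $k\ge2$ and $\alpha=1-1/k+\varepsilon\le A$, where $0<\varepsilon\le\varepsilon_0$. In time polynomial in the size of the graph and in $k$, the SDP-Algorithm finds a $k$-section with expected advantage at least*
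$$(1-\eta)\Delta_k(\alpha)\ \text{ if }1-\alpha\ge k^{-3/2},\qquad (\tfrac12-\eta)\Delta_k(\alpha)\ \text{ otherwise.}$$

*Proof.* If $\varepsilon\le k^{-36/\eta}$, use Lemma 3.3. Otherwise $k>\varepsilon_0^{-\eta/36}$ is large, and we use (3.6) and (3.8) with $H=\sqrt k/\ell^6$. By (2.2) and Lemmas 3.4 and 3.7, $\langle EU_iU_j\rangle\le h(-\delta\kappa)+\tau/2$. Lemma 3.6 and (3.4) give expected advantage at least
$$(1-1/\ell)^2\,\frac{\varepsilon}{k}\Big((1-\ell^{-2})\psi(\lambda^+)-\frac1{2\ell^2}\Big)-e^{-\ell^2/3}.$$
Here $\varepsilon>k^{-36/\eta}$, and so $\psi(\lambda^+)=\Omega(\eta/\ell)$ by (3.1). The bound is therefore $(1-o(1))\delta\varepsilon\psi(\lambda^+)$.

If $\lambda^+=\lambda$, we are done. If not, $\lambda^+=\ell^8/\sqrt k$ and $\psi(\lambda^+)\sim\ell$. When $1-\alpha\ge k^{-3/2}$ we have $\lambda\ge k^{-1/2}$, so $\psi(\lambda)\le(1+o(1))\ell$. In every case $\lambda\ge\delta$, so $\psi(\lambda)\le(2+o(1))\ell$. $\square$

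## 4. The Case of Nearly Perfect k-Sections

To recover the missing factor of two when $1-\alpha<k^{-3/2}$, we strengthen Step 1. The next lemma is the conditioning step of [18] (see also [4]), in the form we need.

**Lemma 4.9.** *Let $\alpha\le B$ and $0<\zeta<1/2$. In time $n^{{\rm poly}(k/\zeta)}$ one can find probability vectors $p_i\in R^k$ and numbers $q_{ij}\in[0,1]$, with $q_{ii}=1$, such that the matrix $(q_{ij}-p_i\cdot p_j)$ is positive semidefinite and*
$$\frac1n\sum_ip_i=\Big(\frac1k,\dots,\frac1k\Big),\qquad\langle q_{ij}\rangle\le1-\alpha+\zeta,\qquad\frac1{n^2}\sum_{i,j}|q_{ij}-p_i\cdot p_j|\le\zeta.$$

*Proof.* Put $d=\lceil\zeta^{-4}\ln k\rceil$. Solve the Lasserre relaxation of MS at level $d+2$, with the block sizes imposed as polynomial identities. After conditioning on the labels of at most $d$ vertices, let $p_i$ be the marginal at $i$, and let $q_{ij}$ be the probability that $i$ and $j$ agree. The size constraints survive conditioning. The matrix $(q_{ij}-p_i\cdot p_j)$ is a sum of $k$ positive semidefinite covariance matrices.

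By the chain rule for entropy, there is $d'\le d$ such that conditioning on $d'$ random vertices leaves a random pair with expected mutual information at most $\zeta^4$. By Pinsker's inequality, the last average in the statement then has expectation at most $\zeta^2$. It exceeds $\zeta$ with probability at most $\zeta$.

The expectation of $\langle q_{ij}\rangle$ is at most $1-\alpha$. It exceeds $1-\alpha+\zeta$ with probability at most $(1-\alpha)/(1-\alpha+\zeta)<1-\zeta$. Some conditioning therefore meets both bounds, and it is found by enumeration. $\square$

Take $\zeta=k^{-9}$ and $H=k/\ell^{10}$, and assume $n\ge k^9$. In this section we redefine $\rho_{ij}$, setting
$$\rho_{ij}=(1+\delta)q_{ij}-\delta,\qquad s_{ij}=(1+\delta)p_i\cdot p_j-\delta.$$
The matrix $(\rho_{ij}-s_{ij})$ is positive semidefinite with diagonal at most $1$. Raising its diagonal to $1$ gives unit vectors $u_i$ with $u_i\cdot u_j=\rho_{ij}-s_{ij}$ for $i\ne j$.

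Let $\theta=\lceil k/\ell^6\rceil/k$. Choose a uniformly random set $T\subset\{1,\dots,k\}$ of size $\theta k$ and, independently, a standard Gaussian vector $r$. Define
$$Z_i=\frac{\sum_{c\in T}p_{ic}-\theta}{\sqrt{\theta(1-\theta)}},\qquad U_i=F(u_i\cdot r)-1+Z_iF'(u_i\cdot r).\tag{4.1}$$

**Lemma 4.10.** *The vector (4.1) has mean zero and satisfies (3.7). Moreover, $\|\frac1n\sum_iU_i\|_2\le k^{-3}$, and $EU_iU_j\le K(\rho_{ij})$ for $i\ne j$.*

*Proof.* The indicators of two distinct labels belonging to $T$ have correlation $-\delta$. Hence $EZ_i=0$ and $EZ_iZ_j=s_{ij}$. By (3.5),
$$EU_iU_j=K(u_i\cdot u_j)+s_{ij}K'(u_i\cdot u_j).\tag{4.2}$$
For $i\ne j$, this is the tangent to $K$ at $\rho_{ij}-s_{ij}$, evaluated at $\rho_{ij}$. By convexity it is at most $K(\rho_{ij})$.

We have $\sum_{i,j}s_{ij}=0$, $|s_{ij}|\le1$, $|K'|\le H^2$ and $|K''|\le H^2\ell^2$. Subtract $s_{ij}K'(0)$ from (4.2) and average over all pairs to obtain
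$$\Big\|\frac1n\sum_iU_i\Big\|_2^2\le\frac{H^2(1+\ell^2)}{n^2}\sum_{i,j}|u_i\cdot u_j|\le k^2\Big(2\zeta+\frac1n\Big)\le k^{-6}.$$

It remains to check (3.7). Note that $-2\sqrt\theta\le Z_i\le2\ell^3$. With $z=\ell(t-\sqrt{1-\ell^{-2}}\,x)$,
$$F(x)=\frac{\mu(z)}{\ell\mu(t)},\qquad F'(x)\le\frac{\bar\Phi(z)}{\mu(t)}.$$
If $z\le\ell$, then $F'(x)=O(\ell^2)F(x)$. If $z>\ell$, then $F'(x)\le He^{-\ell^2/2}\le1/k$. Since $\sqrt\theta=O(\ell^{-3})$, we always have $U_i\ge-1-1/k$. Also $\|U_i\|_4=O(\ell^3H)$.

The variable $Z_iF'(u_i\cdot r)$ has mean zero, is bounded by $2\ell^3H$, and has variance at most $\sum_ddF_d^2\le\ell^2H$. By Bernstein's inequality, the average of $k$ independent copies exceeds $1/(4\ell)$ with probability $\exp(-\Omega(k/(\ell^4H)))\le e^{-\ell^2}$. The other part of $\bar U_i$ is controlled by Lemma 3.5 and (3.2). $\square$

**Theorem 4.11.** *For every $\eta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Let $k\ge2$ and $\alpha=1-1/k+\varepsilon\le B$, where $0<\varepsilon\le\varepsilon_0$. A $k$-section with expected advantage at least $(1-\eta)\Delta_k(\alpha)$ can be found in time polynomial for each fixed $k$.*

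*Proof.* If $1-\alpha\ge k^{-3/2}$, apply Theorem 3.8. Otherwise $\varepsilon>(1-k^{-1/2})/k$, so $k$ is large and $\kappa\ge1/2$. If $n<k^9$, solve the instance exactly. Its advantage is at least $\varepsilon\ge\Delta$.

For larger $n$, use (4.1) and (3.6), followed by Steps 3 and 4. Lemma 4.9 gives $\langle\rho_{ij}\rangle\le-\delta\kappa+2\zeta$. By Lemmas 3.4 and 4.10, $\langle EU_iU_j\rangle\le h(-\delta\kappa)+2H\zeta$. Lemma 3.6 now gives expected advantage at least
$$(1-o(1))\delta\varepsilon\psi(\lambda^+)-O(k^{-5/2}).$$
Since $\lambda\ge\delta$ and $\lambda^+=\max\{\lambda,\ell^{12}/k\}$, (3.1) gives $\psi(\lambda^+)\sim\psi(\lambda)$. The error term is $o(\Delta)$ because $\Delta=\Omega(k^{-2})$. $\square$

**Corollary 4.12.** *As $k\to\infty$, MS has a randomized approximation algorithm with ratio $1-1/k+(2-o(1))\ln k/k^2$, polynomial for each fixed $k$. The ratio $1-1/k+(1-o(1))\ln k/k^2$ is attainable in time polynomial in $k$ as well.*

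*Proof.* Put $\alpha=1-3\ell/k^2$, so that $\Delta\sim2\ell/k^2$. If $B\ge\alpha$, use Theorem 4.11 for the first ratio and Theorem 3.8 for the second. If $B<\alpha$, Step 4 applied to the uniform matrix gives value at least $1-1/k$, hence ratio at least $1-1/k+2\ell/k^2$. Run both procedures and keep the better output. $\square$

## 5. Optimality of the Performance Guarantee

We use the long-code reduction of [13], with a test that mixes a negative correlation with the correlation $1$, as in [14] and [15]. For $f:[k]^D\to R$ under the uniform measure, write $f_{\{j\}}=E[f\mid x_j]-Ef$. Put $L(f)=\sum_j\|f_{\{j\}}\|_2^2$ and $N(f)=\operatorname{Var}f-L(f)$.

**Lemma 5.13.** *For all $k\ge2$ and $\lambda',\xi>0$ there is $\tau>0$, independent of $D$, such that every $f:[k]^D\to[0,1]$ with $\max_j\|f_{\{j\}}\|_2^2\le\tau$ satisfies*
$$L(f)-\lambda'N(f)\le(Ef)^2\psi(\lambda')+\xi.$$

*Proof.* Otherwise take counterexamples with $\tau\to0$. They have $L(f)\ge\xi$ and $\|f_{\{j\}}\|_\infty\le\sqrt{k\tau}$. By the central limit theorem, $X=L(f)^{-1/2}\sum_jf_{\{j\}}$ converges in law to a standard normal variable. Along a subsequence, $(f,X)$ converges in law to a pair $(Y,g)$.

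By uniform integrability, $Ef$, $Ef^2$ and $\sqrt{L(f)}=EfX$ converge to $EY$, $EY^2$ and $EYg$. In particular $EY>0$. Replacing $Y$ by $E[Y\mid g]$ preserves the first and third quantities and does not increase the second. The admissible function $E[Y\mid g]/EY$ now contradicts Lemma 3.2. $\square$

A unique game consists of a distribution on the edges $(u,v)$ of a bipartite graph, with a permutation $\pi_{uv}$ of $[D]$ on each edge. A labeling satisfies $(u,v)$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. The UGC states that for every $\omega>0$ there is $D$ for which it is NP-hard to distinguish games of value at least $1-\omega$ from games of value at most $\omega$.

**Theorem 5.14.** *Assume the UGC. For every $\eta>0$ there is $\varepsilon_0>0$ with the following property. Fix $k\ge2$, a rational $\alpha=1-1/k+\varepsilon\le1$ with $0<\varepsilon\le\varepsilon_0$, and $\zeta>0$. It is NP-hard to distinguish graphs having a $k$-section of value at least $\alpha-\zeta$ from graphs in which every partition into at most $k$ blocks has advantage at most $(1+\eta)\Delta_k(\alpha)$.*

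*Proof.* Take $\varepsilon_0\le1/4$, and set
$$\delta_0=\min\{\delta,1/2\},\qquad b=\frac{\delta_0-\delta\kappa}{1+\delta_0},\qquad b'=\max\Big\{b-\delta_0^3,\frac1{2k^2}\Big\},$$
$$\lambda'=\frac{b'}{\delta\kappa},\qquad e=b'-(b-\delta_0^3).$$
For $k\ge3$ we have $b=(1-\kappa)/k$. We first claim that, uniformly as $\varepsilon\to0$,
$$\delta\varepsilon\psi(\lambda')+e=(1+o(1))\Delta.\tag{5.1}$$
It suffices to consider sequences along which $\kappa$ converges.

- If $\kappa\to0$, then eventually $e=0$, and both $\lambda$ and $\lambda'$ are $\Theta(1/\kappa)$.
- If the limit lies in $(0,1)$, then $k\to\infty$, eventually $e=0$, and $\lambda,\lambda'$ have the same positive limit.
- If $\kappa\to1$, then $k\to\infty$, both $\lambda$ and $\lambda'$ are $\Theta(1-\kappa+1/k)$, and $e=O(k^{-2})=o(\Delta)$.

In each case (5.1) follows from Lemma 3.2. Also $\delta\kappa\psi(\lambda')=O(\varepsilon\ln k)\to0$, so we may assume that this quantity is at most $1$.

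*The test.* Choose $x\in[k]^D$ uniformly. With probability $b$, put $x'=x$. Otherwise obtain $x'$ by applying, independently in each coordinate, the transition probabilities $(1+\delta_0)/k-\delta_0\mathbf 1[x_j=x_j']$. The resulting operator has eigenvalue $b+(1-b)(-\delta_0)^d$ in degree $d$. This equals $-\delta\kappa$ for $d=1$ and is at least $b-\delta_0^3$ for $d\ge2$. In particular $\Pr[x_j\ne x_j']=\alpha$.

Let $f=(f_1,\dots,f_k)$ take values in the probability simplex, and suppose that every $f_c$ meets the hypothesis of Lemma 5.13. Since $\sum_cN(f_c)\le1$ and $\sum_c(Ef_c)^2\ge1/k$,
$$\begin{aligned}E\,f(x)\cdot f(x')&\ge\sum_c\Big((Ef_c)^2-\delta\kappa\big(L(f_c)-\lambda'N(f_c)\big)\Big)-e\\&\ge\frac1k-\delta\varepsilon\psi(\lambda')-e-k\xi.\end{aligned}\tag{5.2}$$

*The reduction.* Fix a small $\xi>0$, take $\tau$ from Lemma 5.13, and take $\omega<\min\{\zeta/2,\xi\tau\}$. The vertices of the graph are the triples $(v,x,a)$, where $v$ is a right vertex of the game, $x\in[k]^D$, and $1\le a\le\lceil1/\xi\rceil$. Define $x^{uv}$ by $(x^{uv})_{\pi_{uv}(j)}=x_j$.

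Sample a left vertex $u$, two conditionally independent neighbors $v,v'$, a test pair $(x,x')$, and two distinct uniform indices $a,a'$. Join $(v,x^{uv},a)$ to $(v',(x')^{uv'},a')$. The sampling probabilities are the edge weights.

*Completeness.* Suppose that a labeling $\sigma$ has value at least $1-\omega$. Put $(v,x,a)$ in block $x_{\sigma(v)}$. This is a $k$-section of value at least $\alpha-2\omega$.

*Soundness.* Suppose that the game has value at most $\omega$, and consider any partition into at most $k$ blocks. Let $f^v(x)$ be the distribution of the block of $(v,x,a)$ for uniform $a$, and put $f^u(x)=E_{v\mid u}f^v(x^{uv})$. The uncut fraction is at least $E\,f^u(x)\cdot f^u(x')-\xi$.

Call $u$ bad if $\|(f^u_c)_{\{j\}}\|_2^2>\tau$ for some $c$ and $j$, and give it such a label $j$. The numbers $I_v(j)=\sum_c\|(f^v_c)_{\{j\}}\|_2^2$ have sum at most $1$. We can therefore label $v$ at random, choosing each $j$ with probability at least $I_v(j)$. By convexity, $E_{v\mid u}I_v(\pi_{uv}(j))>\tau$ for a bad $u$ with label $j$. Thus the bad vertices have probability at most $\omega/\tau<\xi$.

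Applying (5.2) to the other vertices bounds the advantage by $\delta\varepsilon\psi(\lambda')+e+(k+2)\xi$. The theorem follows from (5.1) when $\xi$ is small enough. $\square$

**Performance guarantee of the SDP-Algorithm**

Suppose that the optimum leaves uncut a fraction $\beta/k$ of the weight, where $0<\beta<1$ is fixed. Then, as $k\to\infty$,
$$k^2\Delta_k(1-\beta/k)\longrightarrow\Psi(\beta)=\beta\,\frac{\mu(-t)}{\mu(t)},\qquad\bar\Phi(t)=\beta.$$

Table 1: The limiting coefficient of $1/k^2$ in the advantage.

| $\beta$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|---|---|
| $t$ | 2.326 | 1.645 | 1.282 | 0.674 | 0 | −0.674 | −1.282 |
| $\Psi(\beta)$ | 6.9 | 3.99 | 2.81 | 1.38 | 0.5 | 0.136 | 0.032 |

For fixed $k$ and $\varepsilon\to0$ we have $\Delta_k(\alpha)\sim\varepsilon/(2(k-1)\ln(1/\varepsilon))$. For $k=2$ this agrees with the Max-Cut asymptotics of [15]. At the other end, $\Delta_k(1)\sim2\ln k/k^2$ agrees with the Max-$k$-Cut bounds of [8] and [13]. We do not know whether the relaxation (2.1) alone yields the full advantage when $1-\alpha<k^{-3/2}$.
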